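# Sharp root copula bounds for the Φ-dependence between random vectors under Archimedean nesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The root of a nested Archimedean copula is meant to govern the dependence between its groups of variables. We determine how far this holds when dependence is quantified by a $\Phi$-divergence. Fix $k\ge2$ groups of total dimension $q>k$, assume the sufficient nesting condition, and let the root generator be $m$-monotone with $m>q$. If the mutual information, Hellinger dependence or Jensen–Shannon dependence of the root is at most $\eta\le1$, the largest possible value of the same measure between the groups has exact order $\eta^\gamma$. Here $\gamma=(m-q)/(m-k)$ for $m\le2q$, and $\gamma=q/(2q-k)$ for $2q\le m\le\infty$. For total variation there is no transition at $2q$, and completely monotone generators give a linear bound. The Pearson dependence between the groups can be infinite while that of the root is arbitrarily small. Examples show that the bounds fail for $m=q$, and can fail without the nesting condition.

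## 1. Introduction

Comparing a joint distribution with the product of its marginals is a classical way to quantify dependence, see e.g. Joe (1989). De Keyser and Gijbels (2023) study the resulting $\Phi$-dependence measures for $k$ random vectors, with nested Archimedean copulas as a main model. Such a copula has the form $C_0(C_1,\dots,C_k)$, where the children $C_i$ describe the groups and the root $C_0$ joins them. In their Example 6, a four dimensional Gumbel model, they find numerically that the root parameter largely determines the Hellinger dependence between the groups. This article asks how far that finding can be turned into a theorem.

The construction of these copulas is well understood. We refer to McNeil (2008) for completely monotone generators, to Rezapour (2015) and Mai (2019) for finite orders of monotonicity, and to Charpentier et al. (2014) and Hofert et al. (2018) for Archimax versions. Okhrin et al. (2013) treat dependence orderings and tail dependence, and recover the nesting structure from bivariate margins.

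Closer to our question, Kasper et al. (2024) study convergence and singularity of Archimedean copulas through the Williamson transform. Kokol Bukovšek et al. (2026) ask how far a general copula with independent lower dimensional margins can be from independence. We are not aware of earlier rates bounding the $\Phi$-dependence between the groups by that of the root.

We obtain the optimal rates near independence, under the nesting condition and in fixed dimensions. For example, take two pairs of variables and a completely monotone root generator. The Hellinger dependence $\mathcal H$ then satisfies
$$\mathcal H(C_0)\le\mathcal H(C)\le K\,\mathcal H(C_0)^{2/3}$$
with an absolute constant $K$, and no larger exponent is possible. The Gumbel model just mentioned is itself a worst case, up to a logarithm.

Section 2 fixes notation. Section 3 compares a nested copula with two exchangeable ones and gives examples concerning perfect dependence. The optimal exponents for bounded divergences are in Section 4. Section 5 treats the mutual information and the Pearson distance, and Section 6 is a short discussion. The proofs of Theorems 1 and 2 are completed in the Appendix.

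## 2. Notation and divergences

Throughout, there are $k\ge2$ groups of sizes $d_1,\dots,d_k\ge1$, and $q=d_1+\dots+d_k>k$. We write $|\mathbf y|$ for the sum of the components of a nonnegative vector. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $k,q$ and on the quantities $m,p,\Phi$ introduced below, but not on the copula.

Let $\Phi$ be convex on $(0,\infty)$ with $\Phi(1)=0$. Put $\Phi(0)=\Phi(0+)$ and $\Phi^*(0)=\lim_{t\to\infty}\Phi(t)/t$. If $P=P^{\rm ac}+P^{\rm s}$ is the Lebesgue decomposition of $P$ with respect to $Q$, set
$$D_\Phi(P,Q)=\int\Phi\Big(\frac{dP^{\rm ac}}{dQ}\Big)dQ+\Phi^*(0)\int dP^{\rm s}.$$
This quantity does not increase when the same Markov kernel is applied to $P$ and $Q$ (data processing). It attains its maximum $\Phi(0)+\Phi^*(0)$ when $P\perp Q$. See Liese and Vajda (2006).

For a copula $C$ with group copulas $C_1,\dots,C_k$, the $\Phi$-dependence is
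$$\mathcal D_\Phi(C)=D_\Phi(\mu_C,\mu_{C_1}\times\dots\times\mu_{C_k}),$$
where $\mu_C$ is the measure induced by $C$. For a $k$-dimensional copula $C_0$, the groups in $\mathcal D_\Phi(C_0)$ are single variables. We write $\mathcal H$ when $\Phi(t)=(\sqrt t-1)^2$ and $\mathcal I$ when $\Phi(t)=t\log t$. Recall that $\mathcal H\le\mathcal I$.

**Definition 1. (type $p$)** Let $1\le p<\infty$ and $\Phi_p(t)=|t^{1/p}-1|^p$. We say that $\Phi$ is of *type $p$* if $\Phi(t)-c(t-1)\asymp\Phi_p(t)$ on $(0,\infty)$ for some real $c$.

In that case $D_\Phi\asymp D_{\Phi_p}$. Total variation is of type 1. The Hellinger and Jensen–Shannon divergences are of type 2, since both functions are quadratic at $1$, finite and positive at $0$, and linear at infinity.

Put $p'=p/(p-1)\in(1,\infty]$ and $\rho_p=D_{\Phi_p}^{1/p}$. This is the $L^p$ distance between the $p$-th roots of the densities. It is therefore a metric, and it is subadditive over product measures. The mean value theorem and Hölder's inequality give $\rho_1\le2p\rho_p$.

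A *generator* is a continuous nonincreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=1$ and $\psi(\infty)=0$. It is *$m$-monotone* if $f_j=(-1)^j\psi^{(j)}$ exists and is nonnegative on $(0,\infty)$ for $j\le m-2$, and $f_{m-2}$ is nonincreasing and convex. We then define $f_{m-1}$ by a right derivative. The case $m=\infty$ is complete monotonicity.

We use the following facts from McNeil and Nešlehová (2009). For finite $m$, a generator is $m$-monotone if and only if
$$\psi(x)=\mathbb E(1-x/R)_+^{m-1}\tag{1}$$
for a random variable $R>0$. If $\mathbf S$ is independent of $R$ and uniform on the unit simplex in $\mathbb R^m$, then $R\mathbf S$ has survival function $\psi(|\mathbf y|)$. Its survival copula is the Archimedean copula generated by $\psi$. The law $P_j$ of its first $j$ components has density $f_j(|\mathbf y|)$ when $j<m$.

Let $E_j$ be the law of $j$ independent standard exponential variables, $\Gamma_j$ the law of their sum, and $\ell_j(x)=e^xf_j(x)$. Then $D_\Phi(P_j,E_j)=\int\Phi(\ell_j)\,d\Gamma_j$ for $j<m$.

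If $C_0$ is the $k$-dimensional Archimedean copula of $\psi$, then $\mathcal D_\Phi(C_0)=D_\Phi(P_k,P_1^k)$. For $m>k$ we have
$$\mathcal D_{\Phi_p}(C_0)\le(k+1)^p\int|\ell_k-1|^p\,d\Gamma_k,\qquad \mathcal I(C_0)\le\int(\ell_k-1)^2\,d\Gamma_k.\tag{2}$$
The first bound uses the triangle inequality through $E_k$. The second uses $\log t\le t-1$ and the fact that, among product measures $Q$, the product of the marginals of $P$ minimizes $D_{t\log t}(P,Q)$.

## 3. Nested Archimedean copulas

### 3.1. Definition and comparison

**Definition 2. (the class $\mathcal N_m$)** A function $L:[0,\infty)^d\to[0,\infty)$ is a *nesting function* if, for every $v>0$, $e^{-vL}$ is the survival function of a random vector whose components are exponential with rate $v$. For $q\le m\le\infty$, the class $\mathcal N_m$ consists of all
$$C(\mathbf u)=\psi\Big(\sum_{i=1}^kL_i\big(\psi^{-1}(u_{i1}),\dots,\psi^{-1}(u_{id_i})\big)\Big),\qquad\mathbf u\in(0,1]^q,\tag{3}$$
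with $\psi$ an $m$-monotone generator and $L_1,\dots,L_k$ nesting functions. The *root* $C_0$ is the $k$-dimensional Archimedean copula of $\psi$. The choice $L_i(\mathbf x)=|\mathbf x|$ gives the $q$-dimensional Archimedean copula of $\psi$, denoted by $C^*$.

The sufficient nesting condition of McNeil (2008) requires the child generators to be $\psi_i=\psi\circ g_i$, where $g_i$ increases from $0$ to $\infty$ and has a completely monotone derivative. Call such a $g_i$ *admissible*. Then $e^{-vg_i}$ is a completely monotone generator, so $L_i(\mathbf x)=g_i(\sum_jg_i^{-1}(x_j))$ is a nesting function. Hence (3) contains all two-level nested Archimedean copulas that satisfy this condition and have an $m$-monotone root generator.

**Proposition 1.** *Every $C\in\mathcal N_q$ is a copula, and for every $\Phi$,*
$$\mathcal D_\Phi(C_0)\le\mathcal D_\Phi(C)\le\mathcal D_\Phi(C^*)=D_\Phi(P_q,P_{d_1}\times\dots\times P_{d_k}).\tag{4}$$
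*Suppose moreover that $\psi$ is completely monotone and that the child generators are $\psi\circ g_i$ with $g_i$ admissible. Replacing them by $\psi\circ g_i\circ h_i$, with $h_i$ admissible, cannot increase $\mathcal D_\Phi(C)$.*

*Proof.* Let $L$ be a nesting function in dimension $d$. We first construct a Markov kernel $\mathsf K$ that, simultaneously for all $v$, maps the gamma law with shape $d$ and rate $v$ to the law with survival function $e^{-vL}$. This is a comparison of experiments in the sense of Blackwell (1953). It uses the decomposition into extremal points of Dombry and Éyi-Minko (2013).

Since all positive powers of $e^{-L}$ are survival functions, there is a measure $\mu$ on $(0,\infty]^d\setminus\{\boldsymbol\infty\}$ with
$$L(\mathbf x)=\mu\{\mathbf y:y_j\le x_j\text{ for some }j\},$$
see Balkema and Resnick (1977). Let $\mathbf X$ be the componentwise minimum of a Poisson process with intensity $v\mu$. It has survival function $e^{-vL}$. As $\mu\{y_j\le t\}=t$, each component of $\mathbf X$ is almost surely attained by exactly one point. Let $N\le d$ be the number of points involved.

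A set of $n$ points with finite minimum $\mathbf x$ is the set involved exactly when two conditions hold. Each of its members is its unique minimizer in some coordinate, and no other point has $y_j\le x_j$ for any $j$. The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) therefore gives
$$\mathbb P_v(\mathbf X\in d\mathbf x,\ N=n)=v^ne^{-vL(\mathbf x)}\mu_n(d\mathbf x).$$
Here $\mu_n$ is the image under the minimum of $\mu^n/n!$, restricted to tuples with finite minimum that meet the first condition. It does not depend on $v$.

Let $T$ equal $L(\mathbf X)$ plus $d-N$ further independent exponential variables with rate $v$. The law of $(\mathbf X,T)$ is $v^de^{-vt}\nu(d\mathbf x,dt)$, with $\nu$ free of $v$. Hence the conditional law of $\mathbf X$ given $T$ does not depend on $v$, and we take it as $\mathsf K$. Since $\int e^{-vt}d\nu=v^{-d}$ for all $v$, uniqueness of Laplace transforms shows that $T$ has the required gamma law.

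Now let $\mathbf Y=R\mathbf S\sim P_q$, using (1) with $m=q$. Apply the kernels $\mathsf K_i$ belonging to $L_i$ independently to the group sums $|\mathbf Y_i|$. Fix $\mathbf x$, and put $z=\sum_iL_i(\mathbf x_i)$ and $\kappa_i(t)=\mathsf K_i(t,(\mathbf x_i,\boldsymbol\infty))$. Given $R=r$, the output exceeds $\mathbf x$ with probability
$$F(r)=\mathbb E\prod_i\kappa_i(r|\mathbf S_i|).$$
Each $|\mathbf S_i|$ has a density because $d_i<q$. Thus $r\mapsto\kappa_i(r|\mathbf S_i|)$ is continuous in $L^1$, and $F$ is continuous.

If $R$ is gamma with shape $q$ and rate $v$, the components of $\mathbf Y$ are independent exponentials, and so
$$\mathbb EF(R)=e^{-vz}=\mathbb E(1-z/R)_+^{q-1}.$$
As this holds for all $v$, we get $F(r)=(1-z/r)_+^{q-1}$ for all $r>0$. For a general $R$, the output therefore has survival function $\psi(\sum_iL_i(\mathbf x_i))$. Applying $\psi$ to its components gives a vector with uniform margins and distribution function $C$.

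The construction acts on each group separately, so data processing gives the upper bound in (4). Keeping only the first variable of each group gives the lower bound.

For the last claim, take positive frailties $V_i$ with $\mathbb E\exp(-\sum_it_iV_i)=\psi(\sum_ig_i(t_i))$, as in McNeil (2008). Given the frailties, let all variables be independent, with those in group $i$ exponential with rate $V_i$. This vector has survival copula $C$. Apply to its group sums the kernels belonging to $h_i(\sum_jh_i^{-1}(x_j))$. The output has survival function $\psi\big(\sum_i(g_i\circ h_i)(\sum_jh_i^{-1}(x_{ij}))\big)$, so its survival copula is the modified one. Data processing finishes the proof. ∎

*Remark 1.* Both bounds in (4) are attained, the lower one by $L_i(\mathbf x)=\max_jx_j$. Taking $h_i(t)=t^\alpha$ or $h_i(t)=(1+t)^\alpha-1$ with $0<\alpha\le1$ shows that, in nested Gumbel and Clayton models, every $\Phi$-dependence is nonincreasing in each child parameter $\theta_i\ge\theta_0$.

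Our object of study is the worst case
$$\omega_{\Phi,m}(\eta)=\sup\{\mathcal D_\Phi(C):C\in\mathcal N_m,\ \mathcal D_\Phi(C_0)\le\eta\}.$$

### 3.2. Perfect dependence

Two examples show why we assume $m>q$ and a nesting condition. In both, $\Phi$ is of type $p$ or equals $t\log t$.

**Example 1.** Let $m=q$. We use the familiar fact that a discrete $R$ in (1) gives a singular copula (McNeil and Nešlehová, 2009; Kasper et al., 2024). Take $G\sim\Gamma_q$ and $h>0$, and round $G$ down to an integer power $R$ of $1+h$. Since $G/(1+h)\le R\le G$,
$$f_k(x)=\frac{(q-1)!}{(q-1-k)!}\,\mathbb E\Big[R^{-k}(1-x/R)^{q-1-k}\mathbf 1\{R>x\}\Big]\le(1+h)^ke^{-x}.$$
As $\int\ell_k\,d\Gamma_k=1$, it follows that $\ell_k\to1$ in every $L^p(\Gamma_k)$ when $h\to0$. By (2), $\mathcal D_\Phi(C_0)\to0$.

However, $P_q$ lives on countably many hyperplanes, whereas every $P_{d_i}$ has a density. Hence $\omega_{\Phi,q}(\eta)=\Phi(0)+\Phi^*(0)$ for all $\eta>0$.

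**Example 2.** Let $k=d_1=d_2=2$, let $J$ be uniform on $\{1,\dots,N\}$, and put $V=1+\varepsilon^J$. Given $V$, take two independent pairs, each with survival function $(1-y_1-y_2)_+^V$. The survival copula is $C=C_0(C_1,C_1)$. The root generator $\mathbb Ee^{-Vx}$ is completely monotone, and the child generator $\mathbb E(1-x)_+^V$ is 2-monotone. As $\varepsilon\to0$, we have $\ell_2\to1$ boundedly, so $\mathcal D_\Phi(C_0)\to0$.

Given $V$, the sum $T$ of a pair is Beta$(2,V-1)$. Thus $Z=-\log(1-T)$ satisfies
$$\mathbb P(Z>z\mid V)=Ve^{-(V-1)z}-(V-1)e^{-Vz}.$$
So $\varepsilon^JZ$ tends in law to a standard exponential, and $\log Z/\log(1/\varepsilon)\to J$ in probability. Rounding this ratio gives a guess of $J$ from each pair.

The two guesses agree with probability tending to $1$. Under the product of the marginals, this probability tends to $1/N$. Therefore
$$\liminf_{\varepsilon\to0}\mathcal D_\Phi(C)\ge\Phi(N)/N+(1-1/N)\Phi(0),$$
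which approaches the maximal value as $N\to\infty$. Outside the class (3), even a completely monotone root need not give any control.

## 4. Optimal exponents for bounded divergences

For $q<m\le\infty$, define
$$m_p=\min\{m,p'q\},\qquad\gamma_p=\frac{m_p-q}{m_p-k},$$
with $\gamma_p=1$ if $m_p=\infty$.

**Theorem 1.** *Let $q<m\le\infty$ and let $\Phi$ be of type $p$. Every $C\in\mathcal N_m$ satisfies*
$$\mathcal D_\Phi(C_0)\le\mathcal D_\Phi(C)\lesssim\mathcal D_\Phi(C_0)^{\gamma_p}.$$
*The upper bound is optimal: $\omega_{\Phi,m}(\eta)\asymp\eta^{\gamma_p}$ for $0<\eta\le1$.*

The two terms in the definition of $m_p$ come from two different constructions.

**Example 3. (a rare common shock)** Let $p>1$, and for large $a$ take the completely monotone generator
$$\psi(x)=(1-a^{-q})e^{-x}+a^{-q}e^{-ax}.$$
Then $\ell_k(x)-1=a^{-q}(a^ke^{-(a-1)x}-1)$ has $L^p(\Gamma_k)$ norm at most $2a^{-q+k/p'}$. By (2),
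$$\mathcal D_{\Phi_p}(C_0)\lesssim a^{-(pq-(p-1)k)},\qquad\mathcal I(C_0)\lesssim a^{-(2q-k)}.$$

On the other hand,
$$P_j([0,1/a]^j)=a^{-j}(1+o(1))+a^{-q}(1-e^{-1})^j.$$
The cube $[0,1/a]^q$ thus has probability $a^{-q}(1+(1-e^{-1})^q+o(1))$ under $P_q$. Since all $d_i<q$, its probability under $P_{d_1}\times\dots\times P_{d_k}$ is $a^{-q}(1+o(1))$. Data processing gives $\mathcal D_{\Phi_p}(C^*)\gtrsim a^{-q}$. The resulting exponent is
$$\frac q{pq-(p-1)k}=\frac{p'q-q}{p'q-k}.$$

**Example 4. (a rapid oscillation)** Let $q<m<\infty$. Fix a nonzero smooth function $\chi$ supported in $(1,2)$, and for small $h$ put
$$\psi(x)=e^{-x}+c\,h^m\chi(x)\sin(x/h).$$
For $j\le m$, the function $f_j(x)-e^{-x}$ vanishes outside $(1,2)$ and is $O(ch^{m-j})$. A sufficiently small fixed $c>0$ therefore makes $\psi$ an $m$-monotone generator. By (2),
$$\mathcal D_{\Phi_p}(C_0)\lesssim h^{p(m-k)},\qquad\mathcal I(C_0)\lesssim h^{2(m-k)}.$$

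The term of $f_q$ in which all derivatives fall on the sine gives $\rho_1(P_q,E_q)\gtrsim h^{m-q}$. In contrast,
$$\rho_1(P_{d_1}\times\dots\times P_{d_k},E_q)\le\sum_i\rho_1(P_{d_i},E_{d_i})\lesssim h^{m-q+1}.$$
The triangle inequality and $\rho_1\le2p\rho_p$ yield $\mathcal D_{\Phi_p}(C^*)\gtrsim h^{p(m-q)}$.

*Remark 2.* The same lower bounds hold with child generators different from the root generator. Take $g_i(t)=t^\alpha$ and let $\alpha\uparrow1$. The root is unchanged, $C\to C^*$ pointwise, and $D_\Phi$ is lower semicontinuous under weak convergence.

We now return to the model in Example 6 of De Keyser and Gijbels (2023), for which $\gamma_2=2/3$.

**Example 5.** Consider the nested Gumbel copula for two pairs, with $\theta_0=\theta_1=\theta_2=\theta=1+\varepsilon$. We show that, as $\varepsilon\to0$,
$$\mathcal H(C_0)\lesssim\varepsilon^2\log(1/\varepsilon),\qquad\mathcal H(C)\gtrsim\varepsilon^{4/3}.\tag{5}$$
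In particular, the ratio $\mathcal H(C)/\mathcal H(C_0)$ is unbounded within this family.

Put $x=-\log u_1$, $y=-\log u_2$, $T=x+y$ and $A=(x^\theta+y^\theta)^{1/\theta}$. The root density is $c_0=c_*(1+\varepsilon/A)$, where $c_*=e^{T-A}(xy/A^2)^\varepsilon$. From $(1-\varepsilon)T\le A\le T$ and $xy\le A^2$, we get $(xy/T^2)^\varepsilon\le c_*\le e^{\varepsilon T}$. For $\varepsilon\le1/2$ it follows that
$$(\sqrt{c_0}-1)^2\lesssim\varepsilon^2\Big(T^2e^{T/2}+\log^2\frac{T^2}{xy}\Big)+e^{T/2}\min\Big\{\frac{\varepsilon^2}{T^2},\frac\varepsilon T\Big\}.$$
Under Lebesgue measure on the unit square, $T\sim\Gamma_2$ and $x/T$ is uniform. Integration gives the first bound in (5).

Next let $s=\varepsilon^{1/3}$. The probability that $d$ given components all exceed $e^{-s}$ is
$$\sum_{j=0}^d(-1)^j\binom dje^{-sj^{1/\theta}}=(1-e^{-s})^d+s^4\Big(\sum_{j=2}^d(-1)^j\binom djj\log j+o(1)\Big).$$
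This is $s^2(1+o(1))$ for $d=2$, and $s^4(1+4\log(32/27)+o(1))$ for $d=4$. Data processing gives $\mathcal H(C)\gtrsim s^4$, which is the second bound.

## 5. Mutual information and Pearson distance

These two measures are unbounded, so Theorem 1 does not cover them. They behave very differently from each other.

**Theorem 2.** *(a) Let $q<m\le\infty$. There is a constant $K$, depending only on $k,q,m$, such that every $C\in\mathcal N_m$ satisfies*
$$\mathcal I(C_0)\le\mathcal I(C)\le\mathcal I(C_0)+K\,\mathcal H(C_0)^{\gamma_2}.$$
*Moreover, $\omega_{t\log t,m}(\eta)\asymp\eta^{\gamma_2}$ for $0<\eta\le1$.*

*(b) Let $\Phi(t)=(t-1)^2$. For every $\eta>0$, there is a $C\in\mathcal N_\infty$ with $\mathcal D_\Phi(C_0)\le\eta$ and $\mathcal D_\Phi(C)=\infty$.*

Since $\mathcal H\le2$, part (a) also determines $\mathcal I(C)$ from $\mathcal I(C_0)$ up to an additive constant, however strong the dependence is. Table 1 collects the results for the five measures tabulated by De Keyser and Gijbels (2023).

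| Measure | $m=q$ | $q<m\le2q$ | $2q\le m<\infty$ | $m=\infty$ |
|---|---|---|---|---|
| Mutual information, Hellinger, Jensen–Shannon | none | $\frac{m-q}{m-k}$ | $\frac q{2q-k}$ | $\frac q{2q-k}$ |
| Total variation | none | $\frac{m-q}{m-k}$ | $\frac{m-q}{m-k}$ | $1$ |
| Pearson | none | none | none | none |

*Table 1. The exponent $\gamma$ in $\omega_{\Phi,m}(\eta)\asymp\eta^\gamma$. "None" means that $\omega_{\Phi,m}(\eta)$ is maximal for every $\eta>0$.*

*Remark 3.* The sample size needed to distinguish two given laws has the order of the reciprocal of their Hellinger divergence. Suppose that $n$ complete observations distinguish a given $C\in\mathcal N_m$, with $m>q$, from the product of its group copulas. By Theorem 1, $O(n^{1/\gamma_2})$ observations of one variable per group suffice too, and this order is needed in the worst case. For completely monotone roots it equals $n^{2-k/q}$.

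## 6. Discussion

Under the nesting condition, and for $m>q$, the root controls four of the five measures in Table 1. Near independence, the control is linear only for total variation with $m=\infty$. For the mutual information and the Hellinger and Jensen–Shannon measures, rapid oscillations of the generator are the worst case up to $m=2q$. From there on rare common shocks are the worst case, and further monotonicity does not improve the exponent.

Two questions are left open. Our constants depend on the dimensions, so the results do not address growing groups. Also, the child generators in Example 2 are not completely monotone. We do not know the optimal bound when all generators are completely monotone but no nesting condition is imposed.

## Appendix

### Proof of Theorem 1

It suffices to treat $\Phi=\Phi_p$, and we write $\rho=\rho_p$.

For the lower bound on $\omega_{\Phi,m}$, use Example 3 if $p>1$ and $m\ge p'q$, and Example 4 if $m<p'q$. For small $\eta$, choose $a$ or $h$ so that the bound on the root equals $\eta$. For the remaining $\eta\le1$, use that $\omega_{\Phi,m}$ is nondecreasing.

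If $p=1$ and $m=\infty$, take Gumbel roots. Their total variation dependence is continuous in $\theta$ by Scheffé's lemma, and it vanishes only at $\theta=1$. It therefore takes every small value $\eta$, and (4) gives $\omega_{\Phi,\infty}(\eta)\ge\eta$.

The upper bound rests on three lemmas.

**A nearly independent root has a nearly exponential generator**

The first lemma is a stability estimate for the lack of memory property. See Azlarov and Volodin (1986) for the classical theory of such estimates. Note that replacing $\psi(x)$ by $\psi(\lambda x)$ changes neither $C_0$ nor $C^*$.

**Lemma 1.** *After such a rescaling, $\rho(P_k,E_k)\le(1+20k)\,\rho(P_k,P_1^k)$.*

*Proof.* Put $\delta_0=\rho(P_k,P_1^k)$, $u=f_1^{1/p}$ and $\varphi=\psi^{1/p}$, and first scale so that $\varphi(1)=1/2$. All norms are in $L^p(0,\infty)$. Data processing under $\mathbf y\mapsto(y_1,\mathbf 1\{y_2>t\})$ gives
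$$\|u(\cdot+t)-\varphi(t)u\|\le\delta_0\qquad(t\ge0).$$
Let $U(x)=\int_0^1u(x+t)\,dt$ and $b=\int_0^1\varphi(t)\,dt\in[1/2,1]$. Then $\|U-bu\|\le\delta_0$. Since $U'=u(\cdot+1)-u$, also $\|U'+u/2\|\le\delta_0$. With $\kappa=1/(2b)\in[1/2,1]$, we obtain $\|U'+\kappa U\|\le2\delta_0$.

By Young's inequality, the function
$$U(x)-U(0)e^{-\kappa x}=\int_0^xe^{-\kappa(x-y)}(U'+\kappa U)(y)\,dy$$
has norm at most $4\delta_0$. Hence $u$ lies within $10\delta_0$ of a nonnegative multiple of $e^{-\kappa x}$. As $\|u\|=1$, it lies within $20\delta_0$ of the positive multiple with norm one. That multiple is the $p$-th root of an exponential density.

After a second rescaling, $\rho(P_1,E_1)\le20\delta_0$. The triangle inequality and subadditivity over products give the claim. ∎

**A pointwise interpolation inequality**

Put $w_j(x)=f_j(x)-e^{-x}$ and $M_hF(x)=h^{-1}\int_{x-h}^{x+h}|F(y)|\,dy$. The next lemma is a local Landau–Kolmogorov inequality. As in Hörmander (1954), a one-sided bound on the highest derivative suffices.

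**Lemma 2.** *If $m_p<\infty$ and $0<h\le\min\{1,x/2\}$, then*
$$|w_q(x)|\lesssim h^{m_p-q}e^{-x}+h^{k-q}M_hw_k(x).$$

*Proof.* Let $n=\lceil m_p\rceil$, so that $q<n\le m$. Let $J=[x-h/2,x+h/2]$, and fix a smooth probability density $\chi$ supported in $(0,1/2)$. For $y\in J$ and $q\le j\le n-1$, put
$$A_j^\pm(y)=\int\chi(t)w_j(y\pm ht)\,dt.$$
Integrating by parts $j-k$ times gives $|A_j^\pm(y)|\lesssim h^{k-j}M_hw_k(x)$. This is legitimate because $f_{n-2}$ is convex, hence locally absolutely continuous.

Since $f_{n-1}$ is nonincreasing,
$$A^+_{n-1}(y)-he^{1-x}\le w_{n-1}(y)\le A^-_{n-1}(y)+he^{1-x}.$$
Thus $s_j=\sup_J|w_j|$ satisfies
$$s_j\lesssim h^{n-j}e^{-x}+h^{k-j}M_hw_k(x)$$
for $j=n-1$. For $q\le j<n-1$, the number $A_j^+(x)$ is an average of values of $w_j$ on $J$, so $s_j\le|A_j^+(x)|+hs_{j+1}$. The bound therefore extends down to $j=q$. Finally, $h^{n-q}\le h^{m_p-q}$. ∎

**From $k$ variables to $q$ variables**

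**Lemma 3.** *With $\delta=\rho(P_k,E_k)$, we have $\rho(P_q,E_q)\lesssim\delta^{\gamma_p}$.*

*Proof.* If $\delta=0$, then $\psi(x)=e^{-x}$ and there is nothing to prove. As $\rho^p\le2$, we may assume that $\delta$ is positive and small. Data processing gives
$$|\psi(x)^{1/p}-e^{-x/p}|\le\delta\qquad(x\ge0).\tag{6}$$

*Case $m_p=\infty$.* Here $p=1$, and $\psi(x)=\mathbb Ee^{-Vx}$ for some $V>0$ by Bernstein's theorem. Put $Z=e^{-V}-e^{-1}$. By (6), $|\mathbb EZ|\le\delta$ and
$$\mathbb EZ^2=\psi(2)-2e^{-1}\psi(1)+e^{-2}\le2\delta.$$
Let $\pi_z$ be the density $v^qe^{-v|\mathbf y|}$ with $v=-\log(e^{-1}+z)$. As a map into $L^1$, $z\mapsto\pi_z$ is bounded, and it is twice continuously differentiable near $0$. Hence $\|\pi_z-\pi_0-z\pi_0'\|_1\lesssim z^2$ on the whole range $-e^{-1}<z<1-e^{-1}$. Since $P_q$ has density $\mathbb E\pi_Z$, the claim follows.

*Case $m_p<\infty$.* Define
$$\tau=\delta^{1/(m_p-k)},\qquad\Delta=\delta^{p\gamma_p}=\tau^{p(m_p-q)},\qquad x_*=\tau^{-1/2},$$
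and use the bandwidth $h(x)=\min\{x/2,\tau x^{1/p}\}$. Put $r=(2\tau)^{p'}$, with $r=0$ if $p=1$. Then $h(x)=x/2$ for $x\le r$, and $h(x)=\tau x^{1/p}$ for $x>r$. Also $h\le1$ on $(0,x_*]$.

A union bound and (6) control the tail:
$$P_q(|\mathbf y|>x_*)+E_q(|\mathbf y|>x_*)\lesssim\delta^p+e^{-x_*/q}\lesssim\delta^p.\tag{7}$$

For $t\ge-1$ we have $\Phi_p(1+t)\asymp G(|t|)$, where $G(t)=\min\{t^p,t\}$. Write $|\ell_k-1|=a+b$, where $a$ is the part on $\{|\ell_k-1|\le1\}$ and $b$ is the rest. Then
$$\int a^p\,d\Gamma_k+\int b\,d\Gamma_k\lesssim\delta^p.$$
With $\mathcal AF(x)=h(x)^{k-q}M_{h(x)}F(x)$, Lemma 2 gives
$$|\ell_q-1|\lesssim h^{m_p-q}+\mathcal Aa+\mathcal Ab\qquad\text{on }(0,x_*].\tag{8}$$

If $x\le x_*$ and $|y-x|\le h(x)$, then $y\asymp x$, $h(y)\asymp h(x)$ and $e^{-y}\asymp e^{-x}$. For fixed $y$, the set of such $x$ has measure $O(h(y))$. By Jensen's inequality and Fubini's theorem, for $1\le s\le p$, $F\ge0$ and $0\le\alpha<\beta\le x_*$,
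$$\int_\alpha^\beta(\mathcal AF)^s\,d\Gamma_q\lesssim\int_{\alpha/2}^{2\beta}F(y)^s\Big(\frac y{h(y)^s}\Big)^{q-k}\Gamma_k(dy).\tag{9}$$

We now bound the terms of (8). From $h(x)\le\tau x^{1/p}$,
$$\int h^{p(m_p-q)}\,d\Gamma_q\lesssim\Delta.\tag{10}$$
For $y>r/2$ we have $y/h(y)^p\asymp\tau^{-p}$, so (9) gives
$$\int_r^{x_*}(\mathcal Aa)^p\,d\Gamma_q\lesssim\delta^p\tau^{-p(q-k)}=\Delta.\tag{11}$$
For $y\le2x_*$ we have $y/h(y)\lesssim\tau^{-1-1/p'}$, so (9) also gives
$$\int_0^{x_*}\mathcal Ab\,d\Gamma_q\lesssim\delta^p\tau^{-(q-k)(1+1/p')}=\Delta\,\tau^{(q-k)(p-1)^2/p}.\tag{12}$$

If $p>1$, the term $\mathcal Aa$ on $(0,r]$ remains. Fix $s\in(1,p)$ so close to $1$ that $(s-1)(q-k)<k(1-s/p)$. By (9) and Hölder's inequality,
$$\begin{aligned}\int_0^r(\mathcal Aa)^s\,d\Gamma_q&\lesssim\int_0^{2r}a(y)^sy^{-(s-1)(q-k)}\,\Gamma_k(dy)\\&\lesssim\delta^sr^{k(1-s/p)-(s-1)(q-k)}\asymp\Delta\,\tau^{(p-s)(p'q-m_p)}\le\Delta.\end{aligned}\tag{13}$$
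The last step is where the restriction $m_p\le p'q$ is needed.

The function $G$ is increasing, satisfies $G(2t)\le2^pG(t)$, and is at most each of $t$, $t^s$ and $t^p$. Hence (8) and (10)–(13) give $\int_0^{x_*}\Phi_p(\ell_q)\,d\Gamma_q\lesssim\Delta$. Since $\Phi_p(t)\le1+t$, (7) bounds the rest of the integral by a multiple of $\delta^p\le\Delta$. ∎

**Conclusion**

Rescale $\psi$ as in Lemma 1. By Proposition 1, the triangle inequality, and Lemmas 3 and 1,
$$\mathcal D_{\Phi_p}(C)^{1/p}\le\rho(P_q,E_q)+\sum_i\rho(P_{d_i},E_{d_i})\le(k+1)\rho(P_q,E_q)\lesssim\mathcal D_{\Phi_p}(C_0)^{\gamma_p/p}.$$
This proves Theorem 1. ∎

### Proof of Theorem 2

**Case $\Phi(t)=t\log t$**

The lower bound on $\omega_{t\log t,m}$ follows from Examples 3 and 4 with $p=2$, because $\mathcal H\le\mathcal I$. For the remaining claims, Proposition 1 and $\mathcal H\le\mathcal I$ show that it suffices to prove the stated upper bound for $\mathcal I(C^*)$. Take $p=2$, rescale as in Lemma 1, and keep the notation of Lemma 3. Then $\Delta=\delta^{2\gamma_2}\lesssim\mathcal H(C_0)^{\gamma_2}$. We may assume $\delta>0$.

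Let $\mathbf Y\sim P_q$, $T=|\mathbf Y|$ and $T_0=\sum_iY_{i1}$. For $0<\varepsilon\le1$, consider the conditional density
$$g(y\mid w)=(1-\varepsilon)e^{-y}+\varepsilon\frac w{(w+y)^2},\qquad y,w>0.$$
Let $Q_i$ be the law on group $i$ whose first variable has law $P_1$ and whose other variables are conditionally independent with density $g(\cdot\mid y_{i1})$. The minimizing property of the product of marginals and the chain rule for relative entropy give
$$\mathcal I(C^*)\le D_{t\log t}(P_q,Q_1\times\dots\times Q_k)=\mathcal I(C_0)+\mathbb E\Lambda,$$
where
$$\Lambda=\log\frac{f_q(T)}{f_k(T_0)\prod_i\prod_{j\ge2}g(Y_{ij}\mid Y_{i1})}.$$
We must show that $\mathbb E\Lambda\lesssim\Delta$.

Given the $Y_{i1}$, the other $q-k$ variables have density $f_q(T_0+|\mathbf y|)/f_k(T_0)$. This density is nonincreasing in $|\mathbf y|$, so it is at most $(q-k)!/|\mathbf y|^{q-k}$. Put $S=\min_{i,j}Y_{ij}/T$. Then $T-T_0\ge TS$ and $g(Y_{ij}\mid Y_{i1})\ge\varepsilon S/T$. Consequently,
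$$\Lambda\le\log((q-k)!)+(q-k)\log\frac1{\varepsilon S^2}.\tag{14}$$
As $\mathbf Y/T$ is uniform on the simplex, $\mathbb P(S\le t)\le q^2t$. The choice $\varepsilon=1$ gives $\mathbb E\Lambda\lesssim1$, which suffices unless $\delta$ is small.

For small $\delta$, take $\varepsilon=\delta^2$ and $B=\{T_0<\delta\}\cup\{T>x_*\}$. We have $E_q(T_0<\delta)\le\delta^k\le\delta^2$. Since $\rho(P_k,E_k)=\delta$, data processing gives $P_q(T_0<\delta)\le4\delta^2$. Together with (7), this yields $P_q(B)+E_q(B)\lesssim\delta^2$.

Now $\log(1/S)\le\log(1/\delta^2)+\log_+(\delta^2/S)$ and $\mathbb E\log_+(\delta^2/S)\le q^2\delta^2$. So (14) implies
$$\mathbb E[\Lambda\mathbf 1_B]\lesssim\delta^2\log(1/\delta)\lesssim\Delta,$$
because $\gamma_2<1$.

On $B^c$ we use $g(y\mid w)\ge(1-\delta^2)e^{-y}$, which gives
$$\Lambda\le\log\ell_q(T)-\log\ell_k(T_0)+O(\delta^2).$$
From $-\log t\le1/t-1$ and $\mathbb E[1/\ell_k(T_0)]\le1$, we get $\mathbb E[-\log\ell_k(T_0)\mathbf 1_{B^c}]\le P_q(B)$. With $\Psi(t)=t\log t-t+1\ge0$, we also have
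$$\mathbb E[\log\ell_q(T)\mathbf 1_{B^c}]\le\int_\delta^{x_*}\Psi(\ell_q)\,d\Gamma_q+E_q(B).$$
It remains to bound this integral.

For $t\ge-1$ we have $\Psi(1+t)\lesssim\widetilde G(|t|)$, where $\widetilde G(t)=t\log(1+t)$. This function is increasing, satisfies $\widetilde G(2t)\le4\widetilde G(t)$, and is $\lesssim\min\{t^2,t^s\}$. By (10), (11) and (13), the first two terms of (8) contribute $O(\Delta)$.

For the third term, monotonicity of the density $f_k$ gives $b(y)\le\ell_k(y)\le k!\,y^{-k}e^y$. On $[\delta,x_*]$, both $x$ and $h(x)$ are bounded below by a fixed power of $\tau$. Hence, on that interval,
$$\log(1+\mathcal Ab)\lesssim x_*+\log(1/\tau)\lesssim\tau^{-1/2}.$$
By (12), the contribution of $\mathcal Ab$ is at most a constant times $\Delta\,\tau^{(q-k-1)/2}\le\Delta$. This proves (a).

**Case $\Phi(t)=(t-1)^2$**

For $j\ge1$, put $a_j=2^j$ and $\pi_j=c\,j^{-1}a_j^{-k/2}$, with $c$ such that $\sum_j\pi_j=1$. Let $V=1$ with probability $1-\varepsilon$, and $V=a_j$ with probability $\varepsilon\pi_j$. Take $\psi(x)=\mathbb Ee^{-Vx}$ and $C=C^*$.

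We have $\ell_k=1-\varepsilon+\varepsilon F$, where $F(x)=\sum_j\pi_ja_j^ke^{-(a_j-1)x}$ satisfies
$$\int F^2\,d\Gamma_k=\sum_{i,j}\pi_i\pi_j\Big(\frac{a_ia_j}{a_i+a_j-1}\Big)^k\le c^2\sum_{i,j}\frac{2^{-k|i-j|/2}}{ij}<\infty.$$
Since $f_1(x)\ge(1-\varepsilon)e^{-x}$,
$$1+\mathcal D_\Phi(C_0)\le(1-\varepsilon)^{-k}\int\ell_k^2\,d\Gamma_k\to1\qquad(\varepsilon\to0).$$
Fix $\varepsilon>0$ such that $\mathcal D_\Phi(C_0)\le\eta$.

The boxes $B_j=(1/(2a_j),1/a_j]^q$ are disjoint, and $P_q(B_j)\gtrsim\varepsilon\pi_j$. Put $Q=P_{d_1}\times\dots\times P_{d_k}$. Because at least one $d_i$ is at least $2$,
$$Q(B_j)\le\big(\mathbb E\min\{1,V/a_j\}\big)^{k-1}\,\mathbb E\big[\min\{1,V/a_j\}^2\big].$$

If $k=2$, the two factors are $O(a_j^{-1}\log(j+1))$ and $O(a_j^{-1}j^{-1})$. Hence
$$\frac{P_q(B_j)^2}{Q(B_j)}\gtrsim\frac{\varepsilon^2}{j\log(j+1)}.$$
If $k\ge3$, then $\mathbb EV^{5/4}<\infty$. This gives $Q(B_j)\lesssim a_j^{-k-1/4}$, and the same ratio is $\gtrsim\varepsilon^2j^{-2}a_j^{1/4}$.

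In both cases, the Cauchy–Schwarz inequality on each box yields
$$1+\mathcal D_\Phi(C)\ge\sum_j\frac{P_q(B_j)^2}{Q(B_j)}=\infty.$$
This proves (b). ∎
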